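# Sharp Conditioning Thresholds for Alternating Least Squares in Tensor Format Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic alternating least squares (ALS) method with minimum norm micro-steps in an arbitrary multilinear tensor format. The usual global convergence theorems keep the pseudoinverses of the micro-step matrices bounded. We determine how fast their norm $\omega_k$ in sweep $k$ may grow. For bounded parameters, some accumulation point is critical if $\omega_k=O(k^{1/2})$, and all are critical if $\omega_k=O(k^{1/5})$. The second exponent improves to $1/3$ if the micro-step matrices have maximal rank. In the last two cases the represented tensors converge for almost every right-hand side. For maximal rank and $\omega_k=O(k^\gamma)$, with $\gamma>0$ depending only on the size of the format, they converge for every right-hand side, without a boundedness or isolatedness assumption. Specially constructed formats show that $1/2$, $1/3$ and $1/5$ are optimal for criticality and that $\gamma$ cannot be uniform. Without maximal rank, the method can diverge even for bounded $\omega_k$.

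**Keywords:** tensor format, alternating least squares, global convergence, Łojasiewicz inequality.

**MSC:** 15A69, 65K05, 90C26, 14P10.

## 1 Introduction

High-dimensional linear systems are often solved approximately by minimising their energy over a tensor format. Let $\mathcal V=\bigotimes_{\nu=1}^d\mathbb R^{m_\nu}$, let $A$ be symmetric positive definite, let $b\in\mathcal V\setminus\{0\}$, and put
$$f(v)=\frac1{\|b\|^2}\Big[\frac12\langle Av,v\rangle-\langle b,v\rangle\Big].$$
A *tensor format* is a multilinear map $U:P=P_1\times\dots\times P_L\to\mathcal V$ on a product of Euclidean spaces. One sweep of the ALS method minimises $F=f\circ U$ over $P_1,\dots,P_L$ in turn, always taking the minimiser of smallest norm. This produces parameters $\underline p_k$ and tensors $v_k=U(\underline p_k)$. A tensor is *critical* if it equals $U(\underline p)$ for some $\underline p$ with $F'(\underline p)=0$.

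In micro-step $\mu$ of sweep $k$, the format reduces to a linear map $W_{k,\mu}:P_\mu\to\mathcal V$. With $\dagger$ denoting the pseudoinverse, we measure the conditioning of the sweep by
$$\omega_k:=\max\{1,\|W_{k,1}^\dagger\|,\dots,\|W_{k,L}^\dagger\|\}.$$

Espig, Hackbusch and Khachatryan [8, Theorem 4.13] prove that all accumulation points of $(v_k)$ are critical under their assumption A2. They obtain convergence if an accumulation point is isolated [8, Theorem 4.21, Corollary 4.22]. Assumption A2 asks for bounded parameters and serves to prevent a loss of rank in the limits of the $W_{k,\mu}$. Read in this way, it says that $\omega_k=O(1)$, see Remark 2.3.

Uschmajew [13, Theorem 13], following [1, 15], uses the Łojasiewicz inequality to prove convergence if $\omega_k=O(1)$ and all $W_{k,\mu}$ are injective. For the canonical format, Yang [16] shows that injectivity at one limit point suffices. He also shows that $\omega_k=O(1)$ suffices if the solutions of singular micro-steps are suitably selected. The abstract theory in [9] admits varying constants, but keeps the constant of sufficient decrease away from zero. Local results can be found in [10, 12]. Failures of cyclic minimisation for other classes of functions are due to Powell [11] and to Bolte and Pauwels [4].

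Here $\omega_k$ may be unbounded. The table lists the exponents $\alpha$ for which $\omega_k=O(k^\alpha)$ implies the stated conclusion. "Maximal rank" means the largest rank that the format permits, which may be less than $\dim P_\mu$.

| Conclusion | Maximal rank | Arbitrary ranks |
|---|---|---|
| Some accumulation point is critical (bounded parameters) | $\alpha\le1/2$ | $\alpha\le1/2$ |
| All accumulation points are critical (bounded parameters) | $\alpha\le1/3$ | $\alpha\le1/5$ |
| $(v_k)$ converges to a critical point, for every $b$ | $\alpha\le\gamma(L,\dim P)$ | false even for $\alpha=0$ |

None of the exponents in the first two rows can be increased, and $\gamma>0$ cannot be chosen independently of the format. The hypotheses of the second row also give convergence for almost every $b$. Optimality refers to the class of all multilinear formats, which is the setting of [8]. Our examples use specially constructed formats and right-hand sides, and a particular format may allow larger exponents.

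Section 2 derives two gradient estimates for a sweep. Section 3 contains the convergence theorem. In Section 4 we construct formats in which the ALS method follows a prescribed sequence. Section 5 uses them to prove optimality.

## 2 Minimum Norm Micro-Steps and Gradient Estimates

Write $\underline p_k=(p_1^k,\dots,p_L^k)$ and, for $0\le\mu\le L$,
$$\underline p_{k,\mu}=(p_1^{k+1},\dots,p_\mu^{k+1},p_{\mu+1}^k,\dots,p_L^k),\qquad v_{k,\mu}=U(\underline p_{k,\mu}).$$
Let $W_\mu(\underline p)$ be the linear map obtained from $U$ by fixing all blocks of $\underline p$ except the $\mu$-th. Thus $W_{k,\mu}=W_\mu(\underline p_{k,\mu-1})=W_\mu(\underline p_{k,\mu})$. A micro-step is characterised by
$$b-Av_{k,\mu}\perp\operatorname{range}W_{k,\mu},\qquad p_\mu^{k+1}\perp\ker W_{k,\mu}.\tag{1}$$
The values of $f$ decrease to a limit $f^*$, and the $v_{k,\mu}$ are bounded. We put
$$e_k=f(v_k)-f^*,\qquad \Delta_k=(e_k-e_{k+1})^{1/2},\qquad \ell(I)=\sum_{k\in I}\Delta_k .$$
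The Cauchy–Schwarz inequality gives
$$\ell(I)^2\le |I|\,e_N\qquad\text{for finite } I\subset[N,\infty).\tag{2}$$
Constants $C$ may depend on the problem and the initial guess, but not on the iteration index.

**Assumption 2.1.** We refer to the following two conditions.

- **(A1)** The sequence $(\underline p_k)$ is bounded.
- **(R)** For all large $k$ and all $\mu$, we have $\operatorname{rank}W_{k,\mu}=\max_{\underline p\in P}\operatorname{rank}W_\mu(\underline p)$.

Condition (R) holds whenever the micro-steps are uniquely solvable. It places no restriction on limits of the $W_{k,\mu}$.

**Lemma 2.2.** *We have $\|v_{k,\mu}-v_{k,\mu-1}\|\le C\Delta_k$ and $\|\underline p_{k+1}\|\le C\omega_k$. If $z_{k,\mu}$ is the orthogonal projection of $p_\mu^k$ onto $\ker W_{k,\mu}$, then*
$$p_\mu^{k+1}=p_\mu^k-z_{k,\mu}+d_{k,\mu},\qquad\|d_{k,\mu}\|\le C\omega_k\Delta_k.\tag{3}$$

*Proof.* By (1), the micro-step lowers $f$ by $\|v_{k,\mu}-v_{k,\mu-1}\|_A^2/(2\|b\|^2)$, as in [8]. Moreover, $p_\mu^{k+1}=W_{k,\mu}^\dagger v_{k,\mu}$ and $p_\mu^k-z_{k,\mu}=W_{k,\mu}^\dagger v_{k,\mu-1}$. All assertions follow. ∎

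**Remark 2.3.** A convergent sequence of matrices has bounded pseudoinverses exactly when its ranks eventually equal the rank of the limit. Hence $\omega_k=O(1)$ if and only if (A1) holds and no convergent subsequence of any $(W_{k,\mu})_k$ loses rank in the limit. This is the role of A2 in [8, Remark 4.7]. Literally, A2 requires (A1) and that, along subsequences, $\operatorname{rank}W_{k,\mu}$ eventually equals $\operatorname{rank}W_\mu(\underline p^*)$, where $\underline p^*$ is an accumulation point of the micro-iterates of smallest norm.

**Lemma 2.4.** *Suppose (A1) and $\omega_k=O(k^\alpha)$. For every integer interval $I\subset[N,2N)$,*
$$\sum_{k\in I}\|F'(\underline p_k)\|^2\le C\big(1+N^\alpha\ell(I)\big).$$

*Proof.* The $\mu$-th partial gradient vanishes at $\underline p_{k,\mu}$, so $\|F'(\underline p_k)\|\le C\|\underline p_{k+1}-\underline p_k\|$. Since $p_\mu^{k+1}\perp z_{k,\mu}$, Eq. (3) gives
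$$\|p_\mu^{k+1}-p_\mu^k\|^2=\|p_\mu^k\|^2-\|p_\mu^{k+1}\|^2+2\langle p_\mu^{k+1},d_{k,\mu}\rangle .$$
Sum over $\mu$ and $k\in I$. The squared norms on the right telescope. ∎

The kernel component $z_{k,\mu}$ is not controlled by the decrease of $f$. At maximal rank, however, it does not affect the gradient.

**Lemma 2.5.** *Suppose (R). For large $k$,*
$$\|F'(\underline p_k)\|\le C\,(1+\|\underline p_k\|+\|\underline p_{k+1}\|)^{2L}\,\omega_k\Delta_k .$$

*Proof.* Put $\underline p=\underline p_{k,\mu}$ and $z=z_{k,\mu}$, and regard $z$ also as an element of $P$. For $h\in P$ let $W(\tau)=W_\mu(\underline p+\tau h)$.

We claim that $W'(0)z\in\operatorname{range}W(0)$. Choose vectors $a_j$ such that the $W(0)a_j$ form a basis of this range. As $\tau\to0$, the vectors $W(\tau)a_j$ and $W(\tau)z/\tau$ tend to $W(0)a_j$ and $W'(0)z$. If the claim failed, they would be linearly independent for small $\tau\ne0$. This contradicts (R).

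Now $U(\underline p+z+\tau h)=U(\underline p+\tau h)+W(\tau)z$. Together with (1), this yields
$$\langle F'(\underline p+z)-F'(\underline p),h\rangle=\langle f'(v_{k,\mu}),W'(0)z\rangle=0 .$$
Thus $F'(\underline p_{k,\mu})=F'(\underline p_{k,\mu-1}+d_{k,\mu})$ by (3). On a ball of radius $R\ge1$, the map $F'$ has Lipschitz constant at most $CR^{2L}$. Therefore $\|F'(\underline p_{k,\mu})-F'(\underline p_{k,\mu-1})\|$ satisfies the asserted bound. Since the $\mu$-th partial gradient vanishes at $\underline p_{k,\mu}$, the lemma follows by summation. ∎

## 3 Convergence Analysis

Let $\mathfrak M$ be the set of critical tensors and $\mathcal A(v_k)$ the set of accumulation points of $(v_k)$. We use quantifier elimination, semialgebraic choice, smooth cell decomposition and the dimension theory of semialgebraic sets, see [3].

**Lemma 3.1.** *There are $\theta\in(\frac12,1)$ and $M\ge0$, depending only on $L$ and $\dim P$, such that for all large $k$*
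$$e_k^\theta\le C(1+\|\underline p_k\|)^M\|F'(\underline p_k)\|.$$

*Proof.* D'Acunto and Kurdyka [5] prove the following. Near a stationary point $a$, a real polynomial $Q$ of degree $D\ge2$ in $n$ variables satisfies $|Q-Q(a)|^\theta\le C\|Q'\|$ with $\theta=1-1/(D(3D-3)^{n-1})$. Take $D=2L$ and $n=\dim P$, and enlarge $\theta$ to a rational number in $(\frac12,1)$ if necessary.

The polynomial $F$ has finitely many critical values. Choose $\epsilon\in(0,1]$ such that none of them, except possibly $f^*$, lies within $\epsilon$ of $f^*$. By compactness,
$$c(R)=\sup\Big\{\frac{|F(\underline p)-f^*|^\theta}{\|F'(\underline p)\|}:\ \|\underline p\|\le R,\ 0<|F(\underline p)-f^*|\le\epsilon\Big\}$$
is finite, where $\sup\emptyset=0$.

Eliminate the quantifiers in the description of the graph of $c$, treating $f^*$, $\epsilon$ and the coefficients of $F$ as free variables. The number and degrees of the resulting polynomials depend only on $L$ and $n$. The graph has empty interior, so it lies in the zero set of a nonzero polynomial of degree at most some $M=M(L,n)$. Cauchy's bound for roots gives $c(R)=O(R^M)$. ∎

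**Lemma 3.2.** *Let $(a_k)$ be nonnegative and nonincreasing, and let $\lambda>1$ and $c>0$. If $a_{2N}^\lambda\le CN^{-c}a_N$ for large $N$, then $a_N=O(N^{-c/(\lambda-1)})$.*

*Proof.* The numbers $y_j=2^{jc/(\lambda-1)}a_{2^j}$ eventually satisfy $y_{j+1}^\lambda\le C'y_j$, so they are bounded. Monotonicity covers the remaining indices. ∎

The next lemma is a version of a familiar genericity principle, compare [6, 7]. Wang and Chu [14] used generic isolatedness for rank-one ALS.

**Lemma 3.3.** *For fixed $U$ and $A$, the set $\mathfrak M$ is finite for all $b$ outside a proper algebraic subset of $\mathcal V$.*

*Proof.* The set $\mathcal N=\{(v,r):\exists\underline p\in P,\ v=U(\underline p),\ U'(\underline p)^Tr=0\}$ is semialgebraic. Split it into finitely many smooth cells on which $\underline p$ can be chosen as a smooth function of $(v,r)$. On each cell, $\langle r,dv\rangle=\langle U'(\underline p)^Tr,d\underline p\rangle=0$. Hence the symplectic form $\sum_j dr_j\wedge dv_j$ vanishes there, and $\dim\mathcal N\le\dim\mathcal V$.

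Consequently, the map $(v,r)\mapsto Av+r$ on $\mathcal N$ has infinite fibres only over a semialgebraic set of dimension less than $\dim\mathcal V$. Such a set lies in a proper algebraic subset. Every $v\in\mathfrak M$ gives a point $(v,b-Av)$ in the fibre over $b$. ∎

**Theorem 3.4.** *For every tensor format and every initial guess, the following holds.*

**(a)** *If (A1) holds and $\omega_k=O(k^{1/2})$, then $\mathcal A(v_k)\cap\mathfrak M\neq\emptyset$.*

**(b)** *Suppose (A1). Suppose further that $\omega_k=O(k^{1/5})$, or that (R) holds and $\omega_k=O(k^{1/3})$. Then $\mathcal A(v_k)\subseteq\mathfrak M$ and $\operatorname{dist}(v_k,\mathfrak M)\to0$. If, in addition, $b$ lies outside a proper algebraic set depending only on $U$ and $A$, then $(v_k)$ converges.*

**(c)** *There is $\gamma>0$, depending only on $L$ and $\dim P$, with the following property. If (R) holds and $\omega_k=O(k^\gamma)$, then (A1) holds, $\sum_k\|v_{k+1}-v_k\|<\infty$, and*
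$$\|v_k-\bar v\|=O(k^{-2\gamma})\quad\text{for some }\bar v\in\mathfrak M .$$
*If, in addition, the $W_{k,\mu}$ are injective for large $k$, then $(\underline p_k)$ converges.*

*Proof.* (a) Under (A1) and $\omega_k=O(k^\alpha)$, Lemma 2.4 and (2) give
$$\sum_{N\le k<2N}\|F'(\underline p_k)\|^2\le C\big(1+N^{\alpha+1/2}e_N^{1/2}\big).\tag{4}$$
For $\alpha=1/2$ the right-hand side is $o(N)$. Hence $\liminf\|F'(\underline p_k)\|=0$, and a subsequence of $(\underline p_k)$ converges to a stationary point.

(b) Let $\alpha=1/5$ in the first case and $\alpha=1/3$ in the second. We first show that
$$e_N=O(N^{-\varrho})\quad\text{for some }\varrho>\alpha.\tag{5}$$
In the first case put $a_N=e_N+1/N$. Lemma 3.1 and (4) imply
$$Na_{2N}^{2\theta}\le C(1+Ne_{2N}^{2\theta})\le CN^{\alpha+1/2}a_N^{1/2}.$$
Thus $a_{2N}^{4\theta}\le CN^{-3/5}a_N$, and Lemma 3.2 gives $\varrho=\frac{3/5}{4\theta-1}>\frac15$.

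In the second case, Lemmas 2.5 and 3.1 give $e_k^\theta\le Ck^\alpha\Delta_k$. Squaring and summing over $[N,2N)$, we obtain
$$e_{2N}^{2\theta}\le CN^{-(1-2\alpha)}e_N.\tag{6}$$
Now Lemma 3.2 gives $\varrho=\frac{1/3}{2\theta-1}>\frac13$. This proves (5).

Next we show that the tensors hardly move while the gradient is large. Fix $\eta>0$, and let $I\subset[N,2N)$ be an interval on which $\|F'(\underline p_k)\|\ge\eta$. Lemma 2.4 bounds $|I|$, so (2) becomes
$$\ell(I)^2\le C\eta^{-2}e_N\big(1+N^\alpha\ell(I)\big).$$
By (5), there is $c>0$ with
$$\ell(I)\le C_\eta\big(N^\alpha e_N+e_N^{1/2}\big)\le C'_\eta N^{-c}.\tag{7}$$
Let $j(k)\ge k$ be the first index with $\|F'(\underline p_{j(k)})\|<\eta$. It exists by the proof of (a). Cut $[k,j(k))$ at $2k,4k,\dots$ and apply (7) to the pieces. This gives $\|v_k-v_{j(k)}\|\to0$.

Let $K$ be a closed ball containing all $\underline p_k$. By the last step, every $\bar v\in\mathcal A(v_k)$ has a representation $\underline p\in K$ with $\|F'(\underline p)\|\le\eta$. Letting $\eta\to0$ and using compactness, we obtain $\bar v\in\mathfrak M$. Since $(v_k)$ is bounded, $\operatorname{dist}(v_k,\mathfrak M)\to0$.

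Finally, a bounded sequence with $v_{k+1}-v_k\to0$ and finitely many accumulation points converges. Lemma 3.3 therefore gives the last assertion.

(c) Put $\gamma=(1-\theta)/(M+2L+3)$ and $\alpha=(M+2L+1)\gamma$. Lemma 2.2 gives $\|\underline p_k\|=O(k^\gamma)$. Lemmas 2.5 and 3.1 then yield $e_k^\theta\le Ck^\alpha\Delta_k$, and hence (6). Since $(1-2\alpha)/(2\theta-1)\ge1+4\gamma$, Lemma 3.2 and (2) show that
$$\ell([N,2N))=O(N^{-2\gamma}).$$
This proves finite length and the rate. It also gives $\sum_k\omega_k\Delta_k<\infty$.

By (3), $\|p_\mu^{k+1}\|\le\|p_\mu^k\|+C\omega_k\Delta_k$, so (A1) holds. The limit is critical by (a). In the injective case $z_{k,\mu}=0$, and (3) shows that $(\underline p_k)$ converges. ∎

**Remark 3.5.** Under (A1) and (R), the proof of (c) works for $\omega_k=O(k^\alpha)$ with any $0\le\alpha<1-\theta$. It gives $\|v_k-\bar v\|=O(k^{-(1-\theta-\alpha)/(2\theta-1)})$. For $\alpha=0$ this is the classical Łojasiewicz rate [2].

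## 4 Tensor Formats with Prescribed ALS Sequences

From now on, scalar sequences are identified if they agree for large $k$, and operations on them are termwise. The shifts of a sequence $a$ are $a^\pm_k=a_{k\pm1}$. We identify $\mathbb C$ with the Euclidean plane.

**Definition 4.1.** For bounded real sequences $z_1,\dots,z_l$, consider the ring $\mathcal R$ of all quotients $Q_1(z)/Q_2(z)$, where $Q_1,Q_2$ are real polynomials and $\liminf|Q_2(z)|>0$. We call $\mathcal R$ *admissible* if it is closed under both shifts. We write $\mathcal R_{\mathbb C}=\mathcal R+\mathrm i\mathcal R$.

Every element of $\mathcal R$ is bounded, and it is a unit if it is bounded away from zero. Admissibility can be checked on the generators $z_j$. For an ideal $\mathcal J$ of an admissible ring, the conditions $a^+-a\in\mathcal J$ and $a^+-a^-\in\mathcal J$ also pass from the generators to all $a\in\mathcal R$.

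The data of the construction are:

- an admissible ring $\mathcal R$ and an integer $m\ge0$;
- positive sequences $x,\delta,\sigma\in\mathcal R$;
- a sequence $\zeta\in\mathcal R_{\mathbb C}$ with $|\zeta|=1$;
- the choice $\beta=1$ (*type I*) or $\beta=2\delta/(1+\delta^2)$ (*type II*).

The sequence $\sigma$ will control the nonzero singular values, and $\zeta$ will describe the motion of the tensors. Put
$$\varepsilon=\beta\delta,\qquad\Lambda=\sigma^2\varepsilon^2+\tfrac13|\zeta^+-\zeta^-|^2 .$$

**Proposition 4.2.** *Assume that*

- **(H1)** *$a^+-a\in\varepsilon\mathcal R$ for all $a\in\mathcal R$, and $x^+/x$ is a unit lying in $1+\varepsilon\mathcal R$;*
- **(H2)** *$x^m\in\delta\mathcal R$, $\ \Lambda\in x^{m+1}\varepsilon\mathcal R$, and $\sum_{j\ge k}\Lambda_j=O(x_k^{m+1})$.*

*Then there are a tensor format, a tensor $b$, an initial guess, a real-linear map $\varphi:\mathcal V\to\mathbb C$ and an integer $k_0$ such that the ALS sequence for $A=\mathrm{Id}$ has the following properties, where $k'=k_0+2k$.*

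1. *(A1) holds. If $\delta\to0$, then $\underline p_{k+1}-\underline p_k\to0$.*
2. *$\omega_k=O(1/\sigma_{k'}+1/\sigma_{k'+1})$. The rank of $W_{k,\mu}$ is independent of $k$. For type I, all $W_{k,\mu}$ are injective.*
3. *$\varphi(v_k)-\zeta_{k'-1}\to0$. If $\zeta$ is constant, then $(v_k)$ converges.*
4. *If $\operatorname{Im}\zeta\in\delta\mathcal R$, then no $\bar v\in\mathcal A(v_k)$ with $\operatorname{Im}\varphi(\bar v)\ne0$ is critical.*

The format will consist of two groups of blocks which take turns. One group stores the values of certain sequences at index $k$ and thereby supplies the coefficients of the least squares problems. The solutions of these problems move the other group from index $k-1$ to index $k+1$.

*Proof.* **Step 1: the function values.** Define $G_{k-1}=\prod_{j\ge0}(1+\Lambda_{k+2j})^{-1}$ and $\Gamma=GG^-$. Then $G\to1$ and $G^+=(1+\Lambda)G^-$. By (H2), the sequence $w=(1-G)/x^{m+1}$ is bounded. It satisfies
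$$w^+=(1+\Lambda)(x^-/x^+)^{m+1}\,w^--\Lambda/(x^+)^{m+1}.$$
By (H1), the ideal $\varepsilon\mathcal R$ is invariant under both shifts. The coefficient of $w^-$ is a unit in $1+\varepsilon\mathcal R$, and the last term lies in $\varepsilon\mathcal R$.

Adding $w$ and $w^-$ to the generators therefore gives an admissible ring, again called $\mathcal R$, in which
$$Da:=(a^+-a^-)/\varepsilon\in\mathcal R\qquad\text{for all }a\in\mathcal R .$$
Put $\xi_1=\dots=\xi_{m+1}=x$, $\xi_{m+2}=w$ and $\hat G(X)=1-X_1\cdots X_{m+2}$, so that $\hat G(\xi)=G$. For $j\le m+2$ let
$$h_j=G\,\xi_1^+\cdots\xi_{j-1}^+\,\xi_{j+1}^-\cdots\xi_{m+2}^-/\delta .$$
At least $m$ factors are shifts of $x$, so $h_j\in\mathcal R$. Telescoping gives
$$G\hat G(X)+\delta\sum_{j\le m+2}h_j(X_j-\xi_j^-)=\Gamma\tag{8}$$
whenever one coordinate of $X$ is arbitrary, the earlier ones equal $\xi_j^+$, and the later ones equal $\xi_j^-$.

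**Step 2: polynomial coefficients.** Choose generators $z_1,\dots,z_l$ of $\mathcal R$ that include:

- $x,w,\delta,\beta,\sigma,\Gamma$;
- $h_j$ and $\xi_j^-$ for $j\le m+2$;
- the real and imaginary parts of $\zeta^-$ and $D\zeta$;
- $\operatorname{Im}\zeta^-/\delta$, if $\operatorname{Im}\zeta\in\delta\mathcal R$. This quotient then lies in $\mathcal R$ by (H1).

Put $z_0=(1+z_1^2+\dots+z_l^2)^{-1}$. Choose a common denominator $Q$, bounded away from zero, and an integer $\nu$ such that $Q$, $Q\,Dz_j$ and $Qz_j^-$, for $0\le j\le l$, are polynomials in $z_1,\dots,z_l$ of degree at most $2\nu$. The vector
$$\mathbf e=z_0^\nu\,(1,z_1,\dots,z_l)^{\otimes2\nu}$$
has norm one, and $z_0^\nu Q\,(Dz_j)_{0\le j\le l}=B\mathbf e$ for a constant matrix $B$.

Let $K=6\nu+m+7$. Extend $\xi_1,\dots,\xi_{m+2}$ to a list $\xi=(\xi_1,\dots,\xi_J)$ consisting of $K$ copies of each of $z_0,\dots,z_l$. Choose a constant $\kappa_0>0$ with $K\kappa_0^2\|B\|^2\le\frac12$, and put
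$$\kappa=\kappa_0z_0^\nu Q,\qquad\mathbf n=(\mathrm{Id}-K\kappa_0^2B^TB)^{1/2}\mathbf e .$$
Then $\kappa$ is bounded away from zero, $\|\mathbf n\|^2\ge\frac12$, and
$$\|\mathbf n\|^2+\kappa^2\|D\xi\|^2=1.\tag{9}$$
The entries of $\kappa$, $\mathbf n$, $\kappa D\xi$ and $\kappa\xi^-$ are polynomials in $z_0,\dots,z_l$ of degree at most $3\nu$.

Let $\mathcal P$ be the space of sequences that are polynomials in $z_0,\dots,z_l$ of degree at most $K$. Each monomial of degree at most $K$ is a product of entries of $\xi$ with distinct indices. Choosing a basis of $\mathcal P$ among these monomials, we obtain a *linear* map $a\mapsto[a]$ from $\mathcal P$ to the multi-affine polynomials on $\mathbb R^J$. It satisfies $[a](\xi_k)=a_k$ for large $k$. We take $k_0$ so large that the finitely many identities used below hold from that index on.

**Step 3: the format.** A *group* has the variables $y,y',Z,Z'\in\mathbb C$ and $X,Y\in\mathbb R^J$. For type II it also has variables $s,s'\in\mathbb R$. For type I, $s=1$ and $s'=-1$ are constants. Its blocks, in the order of updating, are
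$$(s,y),\quad Z,\quad X_1,\dots,X_J,\quad Y_1,\dots,Y_J,\quad Z',\quad(s',y').$$
Define
$$c=\tfrac12(1-\mathrm i\delta)(yy'-1),\qquad\chi=\operatorname{Im}c,\qquad u=s+s'+\beta\chi,$$
$$H=\Gamma\beta\Big(\sigma^2\varepsilon\|\mathbf n\|^2+\tfrac13\langle D\zeta,Z-\zeta^-\rangle+\sigma^2\kappa^2\langle D\xi,X-\xi^-\rangle\Big)+\sum_{j\le m+2}h_j(X_j-\xi_j^-),$$
$$g_*=\Gamma\sigma^2\varepsilon\|\mathbf n\|^2(s-1)+\chi H,\qquad q_*=\big(\operatorname{Re}c,\ \sigma u\,\mathbf n,\ \sigma\kappa(X-Y)\big).$$
The expressions $g_*$ and $q_*$ are affine in each block. Their coefficients have degree at most $6\nu+7$ in $z_0,\dots,z_l$, so they lie in $\mathcal P$. Further, let $\Phi=(Z,Z',Z\overline{Z'}-2)/\sqrt6$. Expanding the squares gives
$$\|\Phi\|^2=\tfrac12+\tfrac13|Z-Z'|^2\qquad\text{if }|Z|=1\text{ or }|Z'|=1.\tag{10}$$

Take two groups, marked by superscripts and updated one after the other. In $g_*$ and $q_*$ of each group, replace every coefficient $a$ by $[a]$, evaluated at the variable $X$ of the *other* group. Set
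$$g=\hat G(X^{(1)})\hat G(X^{(2)})+g_*^{(1)}+g_*^{(2)},\qquad q=\big(\Phi^{(1)},\Phi^{(2)},q_*^{(1)},q_*^{(2)}\big),\qquad E=\|q\|^2 .$$
The map $\hat U=(g,q)$ is independent of $k$ and affine in each of its blocks $\mathbf x_1,\dots,\mathbf x_L$. Let $U$ be the multilinear map with
$$U\big((1,\mathbf x_1),\dots,(1,\mathbf x_L)\big)=\hat U(\mathbf x_1,\dots,\mathbf x_L),$$
and let $b=(1,0)$. An isometric embedding of the target space into a tensor space of order three makes $U$ a tensor format and does not affect the iteration.

**Step 4: the prescribed path.** Say that a group *rests at $k$* if
$$X=Y=\xi_k,\quad Z=Z'=\zeta_k,\quad |y|=1,\quad yy'=1,\quad s=1,\quad s'=-1 .$$
Because $[\,\cdot\,]$ is linear, $g_*$ and $q_*$ of a resting group vanish identically in the variables of the other group.

At the start of *stage $k$*, the active group rests at $k-1$ and the passive group rests at $k$. The coefficients of the active group thus take their values at index $k$, which we suppress. The active blocks are moved in their given order:
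$$y\to y\,\frac{1+\mathrm i\delta}{1-\mathrm i\delta},\quad Z\to\zeta^+,\quad X_j\to\xi_j^+,\quad Y_j\to\xi_j^+,\quad Z'\to\zeta^+,\quad y'\to y'\,\frac{1-\mathrm i\delta}{1+\mathrm i\delta}.$$
The values of $s,s'$ stay fixed. Afterwards the active group rests at $k+1$, and the groups exchange roles.

We claim that at the end of each move, the differentials with respect to the moved block satisfy
$$2E\,dg=g\,dE.\tag{11}$$
As functions of the first block, we have
$$g=\Gamma(1+\sigma^2\|\mathbf n\|^2\varepsilon u),\qquad E=1+(\operatorname{Re}c)^2+\sigma^2\|\mathbf n\|^2u^2 .$$
The move ends at $c=\mathrm i\delta$, $u=\varepsilon$. During the moves of $Z$ and the $X_j$, Eqs. (8) and (10) give, identically in the moved block,
$$g/\Gamma=1+\sigma^2\varepsilon^2\|\mathbf n\|^2+\tfrac13\langle\zeta^+-\zeta^-,Z-\zeta^-\rangle+\sigma^2\kappa^2\langle\xi^+-\xi^-,X-\xi^-\rangle,$$
$$E=1+\sigma^2\varepsilon^2\|\mathbf n\|^2+\tfrac13|Z-\zeta^-|^2+\sigma^2\kappa^2\|X-\xi^-\|^2 .$$
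Each of the moves so far therefore ends with $g=\Gamma E$ and $2\,dg=\Gamma\,dE$, which implies (11).

After the move of $X_J$, Eq. (9) gives $E=1+\Lambda$, and so $g=\Gamma(1+\Lambda)=GG^+$. By definition, $g=GG^++\delta H$ at this point. Hence $H=0$, and $g$ is constant as a function of each remaining block. Each remaining move ends at a minimum of $E$ over its block, namely at $Y_j=X_j$, at $Z'=Z$, or at $c=u=0$. This proves (11).

**Step 5: the path is followed by ALS.** For a given move, let $T$ be the derivative of $\hat U$ with respect to the moved block. Let $\hat W$ be the micro-step matrix of $U$ when the other blocks are $(1,\mathbf x_j)$. Then $\hat W(\lambda,\mathbf y)=\lambda\mathbf a+T\mathbf y$ with a vector $\mathbf a$ that is bounded along the path. The passive component $\Phi$ shows that $|\lambda|\le\sqrt2\,\|\hat W(\lambda,\mathbf y)\|$. Consequently,
$$\ker\hat W=\{0\}\times\ker T,\qquad\|\hat W^\dagger\|=O(1+\|T^\dagger\|).$$

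For the blocks $Z,Z',X_j,Y_j$, the components $\Phi$ and $\sigma\kappa(X-Y)$ show that $T$ is injective with $\|T^\dagger\|=O(1/\sigma)$. For the first and last block of a group, $T$ factors through the two linear forms $\operatorname{Re}dc$ and $du$, and it contains the components $\operatorname{Re}dc$ and $\sigma\mathbf n\,du$. The gradients of these two forms are orthogonal and have length at least $\frac12$. So $T$ has rank two, and again $\|T^\dagger\|=O(1/\sigma)$. For type I, it is injective.

For type II, the kernel of $T$ in the first block is given by $dc=\mathrm i\,d\chi$ and $ds=-\beta\,d\chi$. At the new point we have $|y|=1$ and $(1-\mathrm i\delta)yy'=1+\mathrm i\delta$. On the kernel, therefore,
$$\langle y,dy\rangle=\operatorname{Re}\frac{dy}{y}=\operatorname{Re}\frac{2\mathrm i\,d\chi}{1+\mathrm i\delta}=\beta\,d\chi=-s\,ds .$$
In the last block, $yy'=1$ at the new point, and the same calculation gives $\langle y',dy'\rangle=-\beta\,d\chi=-s'ds'$. Thus in every move the new vector $(1,\mathbf x_\mu)$ is orthogonal to $\ker\hat W$.

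Put $\tau=g/(g^2+E)$. At the end of a move, $b-\tau\hat U$ is orthogonal to $\hat U$. By (11) it is also orthogonal to the range of $T$, since
$$\langle b-\tau\hat U,d\hat U\rangle=\frac{E\,dg-\frac12g\,dE}{g^2+E}=0 .$$
Start the path at stage $k_0+2$, with group 1 active. Take the initial blocks $p_\mu=\lambda_\mu(1,\mathbf x_\mu)$, where $\lambda_\mu>0$ and $\prod_\mu\lambda_\mu=\tau$. By (1) and induction, the ALS iterates keep this form and follow the path. Each micro-step multiplies its own factor $\lambda_\mu$ by $\tau_{\rm new}/\tau_{\rm old}$.

Throughout stage $k$ we have $g/\Gamma_k,\,E\in[1,1+\Lambda_k]$, so this ratio is $1+O(\Lambda_k)$. Since $\sum_k\Lambda_k<\infty$, all $\lambda_\mu$ converge to positive limits. Sweep $k$ consists of stages $k'$ and $k'+1$, and assertions 1 and 2 follow.

The represented tensor is $\tau\hat U$, with $\tau\to\frac12$ and $g\to1$. Define $\varphi$ as $2\sqrt6$ times the complex coordinate that carries $Z^{(1)}/\sqrt6$. Both groups rest between sweeps, which gives assertion 3.

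**Step 6: non-critical points.** Suppose that $\operatorname{Im}\zeta\in\delta\mathcal R$. Add two scalar blocks to group 1: a block $r$ directly after $(s,y)$, and a block $r'$ directly after $(s',y')$. Append the component $r-r'$ to $q$, and add to $g$ the term
$$r\operatorname{Im}Z-(r-r')\,\chi\,\operatorname{Im}\zeta^-/\delta ,$$
with its coefficients replaced as in Step 3.

Keep $r=r'=0$ along the path. The other moves are then unaffected. When $r$ is updated, $Z=\zeta^-$ and $\chi=\delta$. When $r'$ is updated, $\chi=0$. In both cases $dg=dE=0$, and $T$ is injective with $\|T^\dagger\|\le1$. So Step 5 remains valid.

Translating both $r$ and $r'$ by $t\in\mathbb R$ adds $t\operatorname{Im}Z^{(1)}\,b$ to $\hat U$. Hence the substitution $(\lambda,\mathbf y)\mapsto(\lambda,\mathbf y+t\lambda)$ in these two blocks adds $\frac t2\operatorname{Im}\varphi(U(\underline p))\,b$ to $U(\underline p)$. By homogeneity and continuity, this holds at *every* $\underline p\in P$. Every critical tensor $v$ therefore satisfies
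$$\operatorname{Im}\varphi(v)\,\langle v-b,b\rangle=0 .$$
Every accumulation point has $\langle\bar v,b\rangle=\frac12$, and assertion 4 follows. ∎

## 5 Examples and Optimality of the Exponents

**Theorem 5.1.** *In each of the following cases, and for every $\alpha$ in the stated range, there are a tensor format, a tensor $b$ and an initial guess such that the ALS sequence for $A=\mathrm{Id}$ satisfies (A1) and $\omega_k=O(k^\alpha)$ and behaves as described.*

1. *$\alpha>\frac12$: all $W_{k,\mu}$ are injective, and $(v_k)$ converges to a non-critical tensor.*
2. *$\alpha>0$: all $W_{k,\mu}$ are injective, and $(v_k)$ diverges.*
3. *$\alpha=0$: assumption A2 of [8] holds, and $(v_k)$ diverges.*
4. *$\alpha>\frac13$: all $W_{k,\mu}$ are injective, and $(v_k)$ diverges and has a non-critical accumulation point.*
5. *$\alpha>\frac15$: $(v_k)$ diverges and has a non-critical accumulation point.*

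The proof is given in Examples 1–3. We obtain the required rings from the following lemma.

**Lemma 5.2.** *Let $\mathcal R$ be admissible. Let $a$ be a bounded complex sequence with $a^+=a/(1+\eta_a)$, where $\eta_a=\lambda+\nu a$ and $\lambda,\nu\in\mathcal R_{\mathbb C}$. If $\lambda\to0$ and $\nu a\to0$, then adding $\operatorname{Re}a$ and $\operatorname{Im}a$ to the generators gives an admissible ring. Moreover, $a^+-a=-\eta_aa^+$.*

*Proof.* We have $a^-=(1+\lambda^-)a/(1-\nu^-a)$. The denominators in the formulas for $a^+$ and $a^-$ tend to one. ∎

For an integer $n\ge1$ define
$$t_k=\frac1k,\qquad x^+=\frac{x}{1+t/n},\qquad\Omega^+=\Omega\,\frac{1+\mathrm it}{1-\mathrm it},\qquad x_1=\Omega_1=1 .$$
Then $t^+=t/(1+t)$, $x_k\asymp k^{-1/n}$ and $|\Omega|=1$. The argument of $\Omega_k$ increases by $2\arctan(1/k)$ in step $k$.

Starting from the constants, apply Lemma 5.2 to $t$, $x$, $t/x^n$ and $\Omega$ in turn. This gives an admissible ring $\mathcal R_n$ in which $t/x^n$ is a unit and $a^+-a\in t\mathcal R_n$ for all $a\in\mathcal R_n$.

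### 5.1 Example 1

For an integer $l\ge1$, take type I and $\mathcal R=\mathcal R_n$ with
$$m=0,\qquad n=2l-1,\qquad\delta=1,\qquad\sigma=x^l,\qquad\zeta=\mathrm i .$$
Here $\varepsilon=1$ and $\Lambda=x^{n+1}\asymp xt$, so (H1) and (H2) hold. By Proposition 4.2, the sequence $(v_k)$ converges to a non-critical tensor, and $\omega_k=O(k^{l/(2l-1)})$. Taking $l$ large proves case 1.

### 5.2 Example 2

Let $m\ge1$, $n=m+1$, $\mathcal R=\mathcal R_n$, $\delta=x^m$ and $\zeta=\Omega$. Consider two choices:

- type I with $\sigma=x$;
- type II with $m=1$ and $\sigma=1$.

In both, $\sigma\varepsilon$ and $x^{m+1}$ are unit multiples of $t$. Hence $t\in\varepsilon\mathcal R$ and $\Lambda\in t^2\mathcal R$, and (H1) and (H2) follow. The argument of $\Omega_k$ tends to infinity with steps tending to zero. Every point of the unit circle is therefore an accumulation point of $(\varphi(v_k))$, and $(v_k)$ diverges.

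The first choice gives $\omega_k=O(k^{1/(m+1)})$. Taking $m$ large proves case 2.

The second choice gives $\omega_k=O(1)$, constant ranks and $\underline p_{k+1}-\underline p_k\to0$. If $\underline p^*$ is any accumulation point of the micro-iterates, then each $W_\mu(\underline p^*)$ is a limit of a subsequence of $(W_{k,\mu})_k$. It has the same rank as these matrices, because their pseudoinverses are bounded. Thus A2 holds also in its literal form, which proves case 3. In particular, the discreteness assumption in [8, Corollary 4.22] cannot simply be omitted.

### 5.3 Example 3

In this example the tensors make short excursions, separated by long periods of almost no motion. Put $j=1$ for type I and $j=2$ for type II, so that $\varepsilon$ is a unit multiple of $\delta^j$. For $m\ge1$ let
$$n=(2j+1)m+1,\qquad\sigma=x^{m+1},\qquad S=\operatorname{Im}\Omega,\qquad\Xi=\frac1{1+\mathrm i\sigma S/t}.$$
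Then $t$ is a unit multiple of $\sigma x^{2jm}$ in $\mathcal R_n$.

Infinitely often $|S_k|\le2/k$, and infinitely often $|S_k|\ge\frac12$. Since $\sigma\to0$ and $\sigma/t\to\infty$, it follows that
$$\limsup|\Xi|=1,\qquad\liminf|\Xi|=0.\tag{12}$$
On $[N,2N)$, the arguments of $\Omega_k$ have spacing of order $1/N$ and lie in an interval of bounded length. For each integer $l\ge0$, only $O(1)$ of them have a distance from $\pi\mathbb Z$ in $[l/N,(l+1)/N)$. Hence
$$\sum_{N\le k<2N}|\Xi_k|^2\le C\sum_{l\ge0}\frac1{1+\sigma_N^2l^2}\le \frac{C}{\sigma_N}.$$
Summation over dyadic intervals gives
$$\sum_{k\ge N}\sigma_k^2|\Xi_k|^2=O(\sigma_N).\tag{13}$$

We now enlarge $\mathcal R_n$. With $\varrho=(1+t)\sigma^+/\sigma\in1+t\mathcal R_n$, direct substitution gives $\Xi^+=\Xi/(1+\eta)$, where
$$\eta=(\varrho-1)(1-\Xi)+\mathrm i\varrho\sigma\,\frac{S^+-S}{t}\,\Xi .$$
Here $(S^+-S)/t\in\mathcal R_n$, and $\sum_k|\eta_k|^2<\infty$ by (13). For large $k$, define a positive sequence $\psi$ by $\psi^+=\psi/(1+\operatorname{Re}\eta)$. Since $|1+\eta|/(1+\operatorname{Re}\eta)=1+O(|\eta|^2)$, we have $\psi\asymp|\Xi|$. Put
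$$\delta=x^m+\psi,\qquad\rho=\frac{x^m}{\delta},\qquad\zeta=\frac{1+\mathrm i\psi}{1-\mathrm i\psi}.$$
Apply Lemma 5.2 to the bounded sequences $\Xi$, $\psi$, $\Xi/\psi$ and $\rho$ in turn. For the last two,
$$\eta_{\Xi/\psi}=\frac{1+\eta}{1+\operatorname{Re}\eta}-1,\qquad\eta_\rho=\Big(\frac{(1+t/n)^m}{1+\operatorname{Re}\eta}-1\Big)(1-\rho).$$
Call the resulting ring $\mathcal R$.

Since $\Xi\in\psi\mathcal R_{\mathbb C}$, all increments $a^+-a$ in $\mathcal R$ lie in the ideal $\mathcal J=t\mathcal R+\sigma\psi\mathcal R$. From $x^m=\rho\delta$ and $\psi=(1-\rho)\delta$ we obtain
$$\mathcal J\subset\sigma\delta\mathcal R\subset\delta^2\mathcal R\subset\varepsilon\mathcal R .$$
This proves (H1). It also shows that $x^m\in\delta\mathcal R$ and $\Lambda\in\sigma^2\delta^2\mathcal R\subset x^{m+1}\varepsilon\mathcal R$. Finally,
$$\Lambda=O(\sigma^2\delta^{2j}+t^2+\sigma^2\psi^2)=O(\sigma t+\sigma^2\psi^2).$$
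By (13), the tails of $\sum_k\Lambda_k$ are $O(\sigma)=O(x^{m+1})$. Thus (H2) holds.

We have $\operatorname{Im}\zeta=2\psi/(1+\psi^2)\in\delta\mathcal R$. By (12), this sequence has lower limit zero and a positive upper limit. Since $\zeta^+-\zeta\to0$, the same is true along the indices of either parity. By Proposition 4.2, the sequence $(v_k)$ diverges and has a non-critical accumulation point, and
$$\omega_k=O\big(k^{(m+1)/((2j+1)m+1)}\big).$$
As $m\to\infty$, the exponent tends to $\frac13$ for type I and to $\frac15$ for type II. This proves cases 4 and 5 and completes the proof of Theorem 5.1. ∎
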